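# ON THE EFFICIENCY OF MULTIPOINT ITERATIVE PROCESSES FOR MONOTONE AND ACCRETIVE EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F$ be an everywhere defined accretive operator with an $\ell$-Lipschitz derivative and a zero within distance $R$ of the starting point. We ask how small a deterministic process can make $\|F(x)\|$ with $J$ evaluations of $F'$ and $M\ge J$ values of $F$, both counted up to logarithmic factors. Over all Banach spaces the optimal order is $\ell R^2/(JM)$.

Our main result is that in Hilbert space the barrier $1/M$ can be broken. We attain $\ell R^2/(J^{25/18}M^{10/9})$ for all such monotone operators, and $\ell R^2/(J^{13/10}M^{6/5})$ for unconstrained convex–concave saddle point problems. We also prove a lower bound of order $\ell R^2/(J^{1/2}M^2)$ for monotone operators in high dimension. The exact Hilbert space exponents remain open.

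*2020 Mathematics Subject Classification.* 65J15, 47H05, 47H06, 65Y20, 90C47.

*Key words and phrases.* Multipoint iterative process, frozen derivative, monotone operator, efficiency, lower bound.

## 1. INTRODUCTION

This paper deals with the cost of solving an equation

$$F(x)=0, \tag{1.1}$$

where $F$ maps a real Banach space $\mathcal X$ into itself. We make three assumptions.

- **(H1)** $F$ is Fréchet differentiable on all of $\mathcal X$, and $\|F'(x)-F'(y)\|\le \ell\|x-y\|$.
- **(H2)** $F$ is accretive: $s\|x-y\|\le\|F(x)-F(y)+s(x-y)\|$ for all $x,y$ and $s>0$.
- **(H3)** $F$ has a zero $x^*$ with $\|x^*-x_0\|\le R$, where $x_0$ is given.

In Hilbert space, (H2) says that $F$ is monotone: $\langle F(x)-F(y),x-y\rangle\ge0$. Equilibria of dissipative systems and fixed points of nonexpansive maps lead to such equations. So do the saddle points of a convex–concave function $L$, through the *saddle operator* $F=(\nabla_1L,-\nabla_2L)$.

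A derivative, with its factorization, usually costs far more than a value of $F$. Multipoint processes therefore use each derivative several times, an idea found already in [16]. Ezquerro and Hernández [8] introduced the Newton–Chebyshev-type method (NCTM)

$$\begin{aligned}
z_n&=x_n-p\,F'(x_n)^{-1}F(x_n),\qquad p\in(0,1],\\
x_{n+1}&=x_n-p^{-2}F'(x_n)^{-1}\big((p^2+p-1)F(x_n)+F(z_n)\big),
\end{aligned}$$

and Argyros and Hilout [2] refined its semilocal analysis. These results compare (NCTM) with Newton's method once a Kantorovich-type condition holds. From a poor starting point, however, almost all the work is done before that. We ask how far values of $F$ can replace derivatives over the whole computation.

A *process* is a deterministic algorithm in exact arithmetic that knows $x_0,\ell,R$ and must find $x$ with $\|F(x)\|\le\varepsilon$. At points of its choice it may request a *value* $F(x)$ or a *derivative*, that is, the whole operator $F'(x)$. Computations with stored data are free. In one Hilbert space variant it may also request *adjoint products* $F'(x)^*v$, which are counted as values. Put

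$$h=\ell R^2/\varepsilon .$$

The table shows the orders of $h$ that we can reach with $J$ derivatives and $M\ge J$ values, up to logarithmic factors in both counts. It also shows the orders that no process can exceed independently of the dimension.

| Setting | Reached | Cannot be exceeded |
|---|---|---|
| All Banach spaces | $JM$ | $JM$ |
| Hilbert space | $J^{25/18}M^{10/9}$ | $J^{1/2}M^2$ |
| Hilbert space, adjoint products allowed | $J^{13/10}M^{6/5}$ | $J^{1/2}M^2$ |

For saddle operators, $J^{13/10}M^{6/5}$ is reached without adjoint products.

The main point is that the exponent of $M$ exceeds one in Hilbert space. A frozen derivative leaves a remainder with Lipschitz constant of order $\ell R$. For a monotone operator that is merely Lipschitz, $M$ values give no better rate than $1/M$, even in the linear case [13]. One might therefore expect $1/M$ to be the limit. This is correct in the maximum norm, but not in Hilbert space.

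The gain comes from the auxiliary points $a+p(x-a)$ of (NCTM), used for many values of $p$ at once. Here $a$ is the point where the derivative is known. Monotonicity restricts the way in which $F'$, including its skew part, varies along this ray (Lemma 2.2). As a result, the known operator $F'(a)$ can be joined to an unknown derivative by an analytic family of invertible operators (Lemma 2.3). Summing the Taylor series of the inverse solves a regularized Newton equation at a cost sublinear in the reciprocal of the regularization parameter (Lemma 2.4).

The resulting ray multipoint method (RMM) is analyzed in Section 2. Section 3 contains the Banach space result, the lower bounds, and a comparison with earlier work, notably [5], [9], [17]–[19].

## 2. CONVERGENCE ANALYSIS FOR (RMM)

Replacing $F$ by $F(x_0+R\,\cdot)/(\ell R^2)$, we assume $x_0=0$, $\ell=R=1$ and $\varepsilon=1/h$. We write $U(r)$ for the closed ball of radius $r$ about $0$, and $G_s=G+sI$. The letters $C,C_0,C_1,\dots$ denote absolute constants. The symbol $\widetilde O$ hides a fixed power of a logarithm, which is $\log(2+h)$ unless stated otherwise.

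If $G$ is accretive and differentiable, then $G'(x)+sI$ is bounded below by $s$ for every $s>0$. It is invertible for large $s$. By continuity it is invertible for all $s>0$, with inverse of norm at most $1/s$.

The first lemma collects standard facts on regularization. It holds in any Banach space.

**Lemma 2.1.**

(a) *Let $\|a\|\le3$ and*

$$x=a-(F'(a)+40I)^{-1}F_{40}(a). \tag{2.1}$$

*Then $\|x\|\le2.2$. Moreover, $\|G_{40}(x)\|\le40$ for every $G$ with $G(a)=F(a)$, $G'(a)=F'(a)$ and a $2$-Lipschitz derivative.*

(b) *Let $G$ be accretive, $\nu\ge s>0$, and $\Phi(y)=G_s(y)+(\nu-s)(y-x)$. If*

$$\|\Phi(y)\|\le\frac{s}{4\nu}\|G_s(x)\|, \tag{2.2}$$

*then $\|y-x\|\le2\|G_s(x)\|/\nu$ and $\|G_s(y)\|\le(1-\frac s{2\nu})\|G_s(x)\|$.*

(c) *If $\|G_s(x)\|\le s/2$ and $\|x\|\le3$, then $\|G_{7s/8}(x)\|\le7s/8$. If $\|F_s(x)\|\le s$, then $\|x\|\le3$ and $\|F(x)\|\le4s$.*

**Proof.** (a) We have
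$$(F'(a)+40I)(x-x^*)=-[F(a)+F'(a)(x^*-a)]-40x^*,$$
and the bracket has norm at most $8$. Hence $\|x-x^*\|\le1.2$. By Taylor's formula, $\|G_{40}(x)\|\le\|x-a\|^2\le40$.

(b) Put $\xi=s/(4\nu)$. Accretivity gives $\nu\|y-x\|\le\|\Phi(y)-\Phi(x)\|\le(1+\xi)\|G_s(x)\|$. Therefore $\|G_s(y)\|\le[\xi+(1-s/\nu)(1+\xi)]\,\|G_s(x)\|$, which implies the claim.

(c) The first assertion is the triangle inequality. The second follows from $s\|x-x^*\|\le\|F_s(x)-sx^*\|\le2s$. ∎

A *phase at level $s$* is a procedure that turns a point with $\|G_s(x)\|\le s$ into one with $\|G_s(x)\|\le s/2$. For example, $\lceil2\nu/s\rceil$ steps satisfying (2.2) form a phase. By (a) and (c), phases can be chained through the levels $s=40(7/8)^i$, provided that the points stay in $U(3)$.

For the rest of this section $\mathcal X$ is a Hilbert space. Linear operators are extended to its complexification, with the inner product linear in the first argument. Let $a,b\in\mathcal X$ and $K,\mu>0$ satisfy

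$$K\langle F(b)-F(a),b-a\rangle\le\mu^3. \tag{2.3}$$

For $t\ge0$ define

$$B(t)=F'\Big(\frac{a+Ktb}{1+Kt}\Big),\qquad \|u\|_t^2=\operatorname{Re}\langle B(t)u,u\rangle+\mu\|u\|^2,\qquad \|E\|_t=\sup_{u,v\neq0}\frac{|\langle Eu,v\rangle|}{\|u\|_t\|v\|_t}.$$

For a real operator $E$, the supremum may be taken over real vectors. The following inequality is the basis of the method.

**Lemma 2.2.** *Assume (2.3).*

(a) *Let $0=t_0<t_1<\dots<t_n$, let $u_0=0$, and let $u_1,\dots,u_n$ be complex vectors. Put $d_j=(u_j-u_{j-1})/(t_j-t_{j-1})$ and $d_{n+1}=0$. Then*

$$\operatorname{Re}\sum_{j=1}^n\langle B(t_j)u_j,d_j-d_{j+1}\rangle\ge-3\mu\Lambda^{2/3},\qquad \Lambda=\sum_{j=1}^n\|u_j\|^2\|d_j-d_{j+1}\|. \tag{2.4}$$

(b) *If $0<t<t'\le1$ and $r\in\{t,t'\}$, then $\|B(t')-B(t)\|_r\le Ct'/t$.*

**Proof.** (a) Rescaling $t$ reduces the claim to $K=1$. Suppose first that the vectors are real, and call the sum $Q$. Put $p_j=t_j/(1+t_j)$ and $v_j=u_j/(1+t_j)$, with $p_{n+1}=1$ and $v_{n+1}=0$. The slopes $\sigma_j=(v_j-v_{j-1})/(p_j-p_{j-1})$ satisfy

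$$\sigma_j=(1+t_j)d_j-u_j,\qquad \sigma_{j+1}=(1+t_j)d_{j+1}-u_j\qquad(1\le j\le n).$$

Let $x_j^\pm=a+p_j(b-a)\pm v_j$. Monotonicity gives

$$\langle F(x_j^\pm)-F(x_{j-1}^\pm),\,b-a\pm\sigma_j\rangle\ge0\qquad(1\le j\le n+1).$$

Sum over $j$ and average over the two signs. The terms with $b-a$ telescope, and summation by parts in the others gives

$$\mu^3+\sum_{j=1}^n\Big\langle\frac{F(x_j^+)-F(x_j^-)}2,\ (1+t_j)(d_j-d_{j+1})\Big\rangle\ge0 .$$

The first entry of the inner product differs from $B(t_j)v_j$ by at most $\|v_j\|^2/2$. Thus $Q\ge-\mu^3-\Lambda/2$. Replacing each $u_j$ by $\tau u_j$ gives $Q\ge-\mu^3/\tau^2-\tau\Lambda/2$ for all $\tau>0$. Hence $Q\ge-\frac32\mu\Lambda^{2/3}$. For complex vectors, add the inequalities for the real and imaginary parts.

(b) Replacing $K$ by $Kt'$, we may assume $t'=1$. Use the nodes $t,1$ and real vectors with $\|u\|_r=\|v\|_r=1$. Note that $\mu(\|u\|+\|v\|)^2\le4$.

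If $r=1$, take $u_1=tu$ and $u_2=u-(1-t)v$. Then $\Lambda\le2(\|u\|+\|v\|)^3$ and

$$Q=t\langle(B(t)-B(1))u,v\rangle+t\langle B(1)u,u\rangle+(1-t)\langle B(1)(u-v),u-v\rangle.$$

If $r=t$, take $u_1=u-(1-t)v$ and $u_2=u$. Then $\Lambda\le3(\|u\|+\|v\|)^3/t$ and

$$Q=\langle(B(1)-B(t))u,v\rangle+t^{-1}\langle B(t)u_1,u_1\rangle+(1-t)\langle B(t)v,v\rangle.$$

In both cases (2.4), applied with $\pm v$, gives $|\langle(B(1)-B(t))u,v\rangle|\le C/t$. ∎

We treat the two kinds of information together. Set

$$(\gamma,\alpha)=\begin{cases}(3/7,\ 9/10)&\text{without adjoint products},\\ (1,\ 5/6)&\text{with adjoint products},\end{cases}\qquad\text{so that}\quad\alpha=\frac23+\frac1{3(1+\gamma)}. \tag{2.5}$$

Let $\eta\in(0,1)$ be a small absolute constant, fixed in the next proof. For $n\ge2$ and $1\le j\le n$, put $t_j=(1+\eta)^{j-n}$, $B_j=B(t_j)$ and $S_j=\frac12(B_j+B_j^*)+\mu I$. On the sector $|\arg w|<\gamma\pi/2$ define

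$$N(w)=B_1+\sum_{j=1}^{n-1}\frac{B_{j+1}-B_j}{1+t_jw}+C_0\sum_{j=1}^{n-1}\chi(t_jw)S_{j+1},\qquad \chi(w)=\frac2\pi\,\frac{w\log w}{w^2-1}. \tag{2.6}$$

If $\gamma=3/7$, we take $C_0=0$, so that no adjoint occurs. If $\gamma=1$, we take an absolute constant $C_0\ge1+\max_j\|B_{j+1}-B_j\|_{t_{j+1}}$, as Lemma 2.2(b) permits. The singularity of $\chi$ at $1$ is removable. We denote by $N^0(w)$ the operator obtained on replacing every $B_j$ by $F'(a)$.

**Lemma 2.3.** *Assume (2.3) and $\|b-a\|\le8$. Then*

$$\operatorname{Re}\langle N(w)u,u\rangle\ge\frac{\|u\|_1^2}{2(1+|w|)}-C_1\mu\|u\|^2\qquad(|\arg w|<\gamma\pi/2), \tag{2.7}$$

$$\|N(w)-B(1)\|_1\le Cn^2\sqrt w\qquad(0<w\le1), \tag{2.8}$$

$$\|N(w)-N^0(w)\|\le CKn^2/w\qquad(1\le w\le1/t_1). \tag{2.9}$$

**Proof.** Write $w=\varrho e^{i\varphi}$, $\tau_j=\varrho t_j$ and $D(\tau)=1+2\tau\cos\varphi+\tau^2$. Then $\frac12(1+\tau)^2\le D(\tau)\le(1+\tau)^2$. Let $W_j=1/(1+t_jw)$ for $0\le j<n$, where $t_0=0$, and let $W_n=0$. For $j<n$,

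$$\operatorname{Re}W_j=\frac{1+\tau_j\cos\varphi}{D(\tau_j)},\qquad f_j:=-\operatorname{Im}W_j=\frac{\tau_j\sin\varphi}{D(\tau_j)}.$$

The numbers $m_j=\operatorname{Re}(W_{j-1}-W_j)$, $1\le j\le n$, have sum one. They are nonnegative, because

$$-\frac{d}{d\tau}\,\frac{1+\tau\cos\varphi}{D(\tau)}=\frac{(1+\tau^2)\cos\varphi+2\tau}{D(\tau)^2}. \tag{2.10}$$

The first two terms of (2.6) add up to

$$\sum_{j=1}^nm_jB_j-i\sum_{j=1}^{n-1}f_j(B_{j+1}-B_j). \tag{2.11}$$

*Proof of (2.7) for $\gamma=1$.* On the imaginary axis, $\operatorname{Re}\chi(w)=|\operatorname{Im}(1+w)^{-1}|$. Both $\chi$ and $(1+w)^{-1}$ are bounded and continuous on the closed right half-plane. By the maximum principle, $\operatorname{Re}\chi(w)\ge|\operatorname{Im}(1+w)^{-1}|$ there. The choice of $C_0$ now gives

$$\operatorname{Re}\langle N(w)u,u\rangle\ge m_n\operatorname{Re}\langle B_nu,u\rangle+|f_{n-1}|\,\|u\|_1^2\ge|W_{n-1}|\,\|u\|_1^2-\mu\|u\|^2 ,$$

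and $|W_{n-1}|\ge1/(1+|w|)$.

*Proof of (2.7) for $\gamma=3/7$.* We apply (2.4) to a spiral chosen to reproduce the imaginary coefficients in (2.11). Put

$$r_j=\frac{\sqrt\varrho\,t_j}{1+\tau_j},\qquad r_j'=\frac{r_{j+1}-r_j}{t_{j+1}-t_j}=\frac{\sqrt\varrho}{(1+\tau_j)(1+\tau_{j+1})}\quad(0\le j<n),\qquad r_n'=0.$$

For $1\le j<n$ define an angle $\beta_j=O(\eta)$ by

$$\sin\beta_j=\frac{f_j(t_{j+1}-t_j)}{r_jr_{j+1}}=\frac{\eta\sin\varphi}{1+\eta}\cdot\frac{(1+\tau_j)(1+\tau_{j+1})}{D(\tau_j)}.$$

Take $u_j=r_je^{i(\beta_1+\dots+\beta_{j-1})}u$. Expanding the sum in (2.4), we find that it equals $\langle Yu,u\rangle$, where

$$Y=\sum_{j=1}^nk_jB_j-i\sum_{j=1}^{n-1}f_j(B_{j+1}-B_j),\qquad k_j=r_j(r'_{j-1}-r'_j)+b_{j-1}+b_j.$$

Here $b_0=b_n=0$, and otherwise

$$b_j=\frac{r_jr_{j+1}(1-\cos\beta_j)}{t_{j+1}-t_j}=f_j\tan\frac{\beta_j}2=(1+O(\eta))\frac{\eta\tau_j(1+\tau_j)^2\sin^2\varphi}{2D(\tau_j)^2}.$$

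All $O$-terms are uniform in $j,n$ and $w$. We compare $k_j$ with $m_j$.

Let $1<j<n$ and $\tau=\tau_j$. Then $r_j(r'_{j-1}-r'_j)=(1+O(\eta))\,2\eta\tau^2/(1+\tau)^4$. Together with (2.10), this gives

$$\begin{aligned}\frac{D(\tau)^2}{\eta\tau}(m_j-k_j)&\ge(1+\tau^2)\cos\varphi-(1+\tau)^2\big(\sin^2\varphi+O(\eta)\big)\\&\ge(1+\tau)^2\big(\tfrac12\cos\varphi-\sin^2\varphi-O(\eta)\big).\end{aligned}$$

For $|\varphi|\le3\pi/14$ we have $\frac12\cos\varphi>0.390$ and $\sin^2\varphi<0.389$. So $m_j\ge k_j$ if $\eta$ is small. At the two ends,

$$m_1-k_1\ge\frac{\tau_1}{(1+\tau_1)^2}\Big(\cos\varphi+\tau_1-\frac{\tau_2}{1+\tau_2}-O(\eta)\Big)\ge0,$$

$$m_n-k_n\ge\frac{\cos\varphi-\frac14-O(\eta)}{1+\tau_{n-1}}\ge\frac1{2(1+\varrho)},$$

again for small $\eta$. Fix such an $\eta$.

Both $\|d_j\|$ and $\|d_{j+1}\|$ are at most $C\sqrt\varrho\,\|u\|/(1+\tau_j)$. Hence

$$\Lambda\le C\|u\|^3\sum_j t_j^{1/2}\frac{\tau_j^{3/2}}{(1+\tau_j)^3}\le C\|u\|^3,$$

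and (2.4) gives $\operatorname{Re}\langle Yu,u\rangle\ge-C\mu\|u\|^2$. Since $N(w)-Y=\sum_j(m_j-k_j)B_j$ and each $B_j$ is monotone, (2.7) follows.

*Proof of (2.8) and (2.9).* For real $y>0$ we have $|\chi(y)|\le C\min(y,1/y)(1+|\log y|)$. Also $|\log t_j|\le n$.

Let $0<w\le1$. Then $f_j=0$, and $m_j\le t_jw$ for $j<n$. By Lemma 2.2(b), both $\|B_j-B_n\|_1$ and $\|S_{j+1}\|_1$ are at most $C/t_j$. So the left side of (2.8) is at most $Cnw(n+|\log w|)$, which proves (2.8).

For (2.9), insert $\|B_j-F'(a)\|\le8Kt_j$ and $\|B_{j+1}-B_j\|\le8Kt_j$ into (2.6). Each of the fewer than $2n$ terms of $N(w)-N^0(w)$ has norm at most $CKn/w$. ∎

We can now solve a linear equation whose operator has never been evaluated.

**Lemma 2.4.** *Assume (2.3), $\|b-a\|\le8$ and $K\ge1$. Let $\widehat B$ be a real linear operator with*

$$\|\widehat B-F'(a)\|\le8,\qquad \|\widehat B-B(1)\|_1\le1/16. \tag{2.12}$$

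*Put $\lambda=K+\log(2+1/\mu)$ and $\nu=C_2\lambda^3\mu$, with $C_2\ge1$ large enough. Suppose that $F'(a)$ is known. Then for any $r\in\mathcal X$ one can compute $y$ with*

$$\|(\widehat B+\nu I)y-r\|\le\|r\|/8,$$

*using at most $C\lambda^C(1+\mu^{-1/(1+\gamma)})$ products of vectors with $\widehat B$, with operators $B(t)$, and, if $\gamma=1$, with operators $B(t)^*$.*

**Proof.** Let $Z=2+\mu^{-1/(1+\gamma)}$, and let $n\le C\lambda$ be least with $t_1\le1/Z$. By (2.8) we can choose $w_0=1/(Cn^4)\le1$ such that $\|N(w_0)-B(1)\|_1\le1/16$. Define

$$\widetilde N(w)=N(w)+\frac{1+w_0}{1+w}\big(\widehat B-N(w_0)\big).$$

Then $\widetilde N(w_0)=\widehat B$. The added term has $\|\cdot\|_1$-norm at most $1/(4|1+w|)\le1/(2(1+|w|))$. So (2.7) gives

$$\operatorname{Re}\langle\widetilde N(w)u,u\rangle\ge-C_1\mu\|u\|^2 .$$

Let $\widetilde N^0$ be obtained on replacing $\widehat B$ and every $B_j$ by $F'(a)$, and put $E=\widetilde N(Z^\gamma)-\widetilde N^0(Z^\gamma)$. From (2.9), (2.12) and $\|N(w_0)-N^0(w_0)\|\le Cn$ we get

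$$\|E\|\le v:=CKn^2Z^{-\gamma}.$$

Put $\zeta_0=w_0^{1/\gamma}$ and $z_*=(Z-\zeta_0)/(Z+\zeta_0)$. For $|z|<1$ define

$$T(z)=\widetilde N\Big(\Big(Z\,\frac{1-z}{1+z}\Big)^{\gamma}\Big)+\nu I-\Big(1-\frac z{z_*}\Big)^2E+2v\Big(1-\frac z{z_*}\Big)I .$$

This function is analytic, is real for real $z$, and has three properties.

1. $T(z_*)=\widehat B+\nu I$.
2. $T(0)=\widetilde N^0(Z^\gamma)+(\nu+2v)I$ is a known operator.
3. $\|T(z)^{-1}\|\le1/\mu$ for $|z|<1$.

To verify the third, note that

$$|1-z/z_*|^2-2\operatorname{Re}(1-z/z_*)=|z|^2/z_*^2-1\le16/Z.$$

Hence $\operatorname{Re}\langle T(z)u,u\rangle\ge(\nu-C_1\mu-16v/Z)\|u\|^2$. Since $v/Z\le C\lambda^3\mu$, this is at least $\mu\|u\|^2$ when $C_2$ is large.

Write $T(z)=\sum T_kz^k$ and $T(z)^{-1}r=\sum y_kz^k$. Then

$$T(0)y_0=r,\qquad T(0)y_k=-\sum_{i<k}T_{k-i}y_i. \tag{2.13}$$

Each $T_k$ is a linear combination, with known coefficients, of known operators, $\widehat B$, the $B_j$ and, if $\gamma=1$, the $B_j^*$. If earlier products are stored, each step of (2.13) needs at most $2n+1$ new ones.

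Cauchy's estimate gives $\|y_k\|\le\|r\|/\mu$. So the partial sum $\bar y=\sum_{k<m}z_*^ky_k$ differs from $y^*=T(z_*)^{-1}r$ by at most $z_*^m\|r\|/(\mu(1-z_*))$. Finally put

$$y=(F'(a)+\nu I)^{-1}\big(r-(\widehat B-F'(a))\bar y\big).$$

Then $\|y-y^*\|\le8\|\bar y-y^*\|/\nu$, and the residual of $y$ is $(\widehat B-F'(a))(y-\bar y)$. Its norm is at most $8(1+8/\nu)\|\bar y-y^*\|$. Since $1-z_*\ge\zeta_0/Z$, some $m\le C\lambda^CZ$ suffices. ∎

A product $F'(z)u$ with $u\ne0$ can be replaced by the divided difference

$$\tau^{-1}\|u\|\,\big(F(z+\tau u/\|u\|)-F(z)\big),$$

with error at most $\tau\|u\|/2$. The routine of Lemma 2.4 is a fixed finite sequence of linear operations whose norms have known bounds. Hence $\tau$ can be chosen in advance so that the final residual is at most $\|r\|/4$. From now on we use the routine in this form, so a product $F'(z)u$ costs two values.

For a saddle operator, $F'(z)^*=\Sigma F'(z)\Sigma$ with $\Sigma=\operatorname{diag}(I,-I)$. Adjoint products then reduce to values too, and we may take $\gamma=1$.

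To apply Lemma 2.4 we must keep the left side of (2.3) small on a ray that extends beyond the point of linearization. We achieve this by averaging $F$ along the ray. For $x\in U(4)$ let

$$g(x)=\sup_{z\in U(5)}\langle F(z),x-z\rangle .$$

Then $g\ge0$ and $g(x^*)=0$. Call $a\in U(3)$ a *$\Delta$-anchor* if

$$\langle F(a),a-x\rangle\le\Delta+g(x)\qquad\text{for all }x\in U(4). \tag{2.14}$$

Let $a$ be a $\Delta$-anchor with $0<\Delta\le800$. Put $\theta=10^{-4}$, and let $\omega\le1/2$ be a small absolute constant. Let $k\ge1$ be least with $\omega^{k-1}\le\Delta^{1/3}$, and put $q=\theta/k$. For $0\le i\le k$ define

$$\pi_i=\frac{\omega^i}{\sum_l\omega^l},\qquad p_i=\frac{1+iq}{\sum_l\pi_l(1+lq)},\qquad z_i=a+p_i(x-a),\qquad \widehat F(x)=\sum_{i=0}^k\pi_iF(z_i).$$

Then $\sum\pi_i=\sum\pi_ip_i=1$, $\pi_0\ge1/2$, $p_0\le1$ and $|p_i-1|\le\theta$. The operator $\widehat F$ is monotone and has a $2$-Lipschitz derivative. It has the same value and derivative at $a$ as $F$.

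**Lemma 2.5.** *Let $s\ge\Delta/1000$, $x\in U(4)$ and $\|\widehat F_s(x)\|\le s$. Then:*

(a) *$x\in U(3)$, and $z_0$ is an $82s$-anchor;*

(b) *the hypotheses of Lemma 2.4 hold with $b=z_1$, $K=1/q$, $\mu^3=9000s/(q\omega)$ and $\widehat B=\widehat F'(x)$.*

**Proof.** The function $e(p)=\langle F(a+p(x-a))-F(a),x-a\rangle$ is nonnegative for $p\ge0$. Put

$$P=\sum_i\pi_ie(p_i)=\langle\widehat F(x)-F(a),x-a\rangle.$$

We have $x=\sum\pi_iz_i$ and $\sum\pi_i(p_i-1)=0$. So, for every $z$, monotonicity gives

$$\langle F(z),x-z\rangle\le\sum_i\pi_i\langle F(z_i),z_i-z\rangle\le\langle\widehat F(x),x-z\rangle+\theta P. \tag{2.15}$$

Since $\|\widehat F(x)\|\le5s$, it follows that $g(x)\le45s+\theta P$. By (2.14), $P\le35s+\Delta+g(x)$. Hence

$$P\le1100s,\qquad\theta P\le s. \tag{2.16}$$

(a) Take $z=x^*$ in (2.15), and write $\widehat F(x)=\widehat F_s(x)-sx$. This gives $\|x\|^2\le2\|x\|+2$, so $\|x\|\le3$. The point $z_0$ lies between $a$ and $x$, hence in $U(3)$.

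All $z_i$ lie in $U(5)$. For $y\in U(4)$ we therefore have $\langle F(z_i),z_i-y\rangle\ge-g(y)$. The second inequality of (2.15), with $z=y$, yields

$$\pi_0\langle F(z_0),z_0-y\rangle\le41s+(1-\pi_0)g(y).$$

As $\pi_0\ge1/2$, this proves (a).

(b) The bounds $\|b-a\|\le8$ and $\|\widehat B-F'(a)\|\le8$ follow from $\|x-a\|\le6$. For $0\le i<k$, consider the ray from $a$ to $z_{i+1}$, with parameter $K_i=(1+iq)/q$. By (2.16),

$$K_i\langle F(z_{i+1})-F(a),z_{i+1}-a\rangle=K_ip_{i+1}e(p_{i+1})\le\frac{4P}{q\pi_{i+1}}\le\mu^3\omega^{-i}.$$

For $i=0$ this is (2.3), and $B(1)=F'(z_0)$.

On the $i$th ray, $z_i$ has parameter $t=1$, and $z_0$ has parameter $t=1/((i+1)(1+iq))$. Apply Lemma 2.2(b) there, with $\mu\omega^{-i/3}$ in place of $\mu$ and with the norm taken at $z_0$. In the norm $\|\cdot\|_1$ of the ray $i=0$, the result is

$$\|F'(z_i)-F'(z_0)\|_1\le C(i+1)\omega^{-i/3}\qquad(1\le i<k).$$

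For $i=k$ we use the trivial bound $8/\mu$, and note that $\mu\ge\Delta^{1/3}\ge\omega^{k-1}$. Since $\widehat B=\sum\pi_ip_iF'(z_i)$,

$$\|\widehat B-B(1)\|_1\le C\sum_{i\ge1}(i+1)\omega^{2i/3}+C\omega .$$

This is at most $1/16$ if $\omega$ is small. ∎

One *cycle* of (RMM), from a $\Delta$-anchor $a$, is defined as follows.

1. Evaluate $F'(a)$, compute $x$ from (2.1), and set $s=40$.
2. Take $K,\mu,\nu$ from Lemmas 2.5(b) and 2.4. Perform the following step $\lceil2\nu/s\rceil$ times. Starting from $y=x$, iterate
$$y\leftarrow y-(\widehat F'(x)+\nu I)^{-1}\big(\widehat F_s(y)+(\nu-s)(y-x)\big) \tag{2.17}$$
$\lceil\log_2(4\nu/s)\rceil$ times, and then set $x=y$. The inverse is applied approximately, by the routine of Lemma 2.4.
3. Replace $s$ by $7s/8$. If $s>\Delta/200$, go to step 2. Otherwise return $a+p_0(x-a)$.

**Lemma 2.6.** *A cycle returns a $(\Delta/2)$-anchor. It uses one derivative and $\widetilde O(\Delta^{-\alpha})$ values, the logarithm being $\log(2+1/\Delta)$.*

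**Proof.** All levels satisfy $\Delta/1000\le s\le40$. Since $\nu\ge\mu\ge400s^{1/3}$, we have $\nu\ge2s$ and $\nu^2\ge27s$. We show that $x\in U(3)$ and $\|\widehat F_s(x)\|\le s$ throughout. Initially this is Lemma 2.1(a).

Assume it for the current $x$, so that Lemma 2.5(b) applies. Let $\Phi$ be as in Lemma 2.1(b), with $G=\widehat F$. If $\|\Phi(y)\|\le s$, then $\|y-x\|\le2s/\nu$. The correction $\delta$ computed in (2.17) satisfies $\|\delta\|\le5\|\Phi(y)\|/(4\nu)$. Consequently

$$\|\Phi(y+\delta)\|\le\tfrac14\|\Phi(y)\|+(2\|y-x\|+\|\delta\|)\|\delta\|\le\Big(\frac14+\frac{105\,s}{16\,\nu^2}\Big)\|\Phi(y)\|\le\tfrac12\|\Phi(y)\| .$$

So the last $y$ satisfies (2.2). By Lemma 2.1(b), it lies in $U(4)$ and $\|\widehat F_s(y)\|\le s$. By Lemma 2.5(a), it lies in $U(3)$. Thus step 2 is a phase, and Lemma 2.1(c) carries the assertion to the next level. At the end $82s\le\Delta/2$, and Lemma 2.5(a) gives the new anchor.

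By (2.5), a phase uses $\widetilde O\big((\nu/s)(1+\mu^{-1/(1+\gamma)})\big)=\widetilde O(s^{-\alpha})$ values. Summation over the levels gives the stated count. ∎

**Lemma 2.7.** *Let $G$ have a $1$-Lipschitz derivative, and let $G-\sigma I$ be monotone, where $\sigma>0$. Suppose that a point within distance $D$ of the zero of $G$ is given, and let $0<\xi<1$. Then a point with $\|G(x)\|\le\xi\sigma D$ can be found with $\widetilde O(1)$ derivatives and $\widetilde O(1+(D/\sigma)^\alpha)$ values. The logarithm is $\log(2+D/\sigma+1/\xi)$.*

**Proof.** After normalization, $G$ becomes an operator $F$ as above that is strongly monotone with constant $\sigma'=\sigma/D$. Formula (2.1) with $a=0$ gives a point with $\|F(x)\|\le128$, which is an $800$-anchor. Run cycles until $\Delta\le\sigma'/4$. Taking $x=x^*$ in (2.14) gives $\sigma'\|a-x^*\|^2\le\Delta$. So the distance bound has been halved.

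Repeat until the distance bound $D'$ satisfies $D'\le\min(\sigma,\xi D/2)$. A Newton step then lands within $D'/2$ of the zero. It therefore has length at most $3D'/2$, and leaves a residual of at most $\frac98D'^2\le\xi\sigma D$. ∎

We come to the main result.

**Theorem 2.8.** *Let $\mathcal X$ be a real Hilbert space, and let $h=\ell R^2/\varepsilon\ge2$. Put $\alpha=5/6$ if adjoint products are allowed or $F$ is a saddle operator for a given splitting of $\mathcal X$. Otherwise put $\alpha=9/10$.*

*For every integer $J$ with $1\le J\le h^{2/5}$ there is a process that, for each such $F$ satisfying (H1)–(H3), finds $x$ with $\|F(x)\|\le\varepsilon$ using*

$$\widetilde O(J)\ \text{derivatives}\qquad\text{and}\qquad\widetilde O\big(J\,(h/J^{5/2})^{\alpha}\big)\ \text{values}. \tag{2.18}$$

*The constants depend neither on the dimension nor on $\|F'(x_0)\|$.*

**Proof.** Start from (2.1) with $a=0$, and chain phases for $F$ until $s\le\varepsilon/4$. By Lemma 2.1 this solves the problem in $O(\log h)$ phases. It remains to perform one phase within the budget (2.18).

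Let $\|F_s(y_0)\|\le s$, $\sigma=Js/2$ and $\rho=s/(20J)$. For $1\le i\le J$ we compute $y_i$ such that

$$r_i:=F_s(y_i)+\sigma(y_i-y_{i-1})\quad\text{satisfies}\quad\|r_i\|\le\rho. \tag{2.19}$$

Put $u_0=F_s(y_0)$, $u_i=\sigma(y_{i-1}-y_i)$ and $v_i=F_s(y_{i-1})-r_i$. Then $\|v_i-u_{i-1}\|\le2\rho$. Strong monotonicity of $F_s$ gives $\langle v_i-u_i,u_i\rangle\ge(2/J)\|u_i\|^2$. Hence

$$(1+2/J)\|u_i\|\le\|u_{i-1}\|+2\rho,\qquad\|v_i-u_i\|^2\le\|v_i\|^2-\|u_i\|^2 .$$

The first inequality gives $\|u_i\|\le s$ and $\|F_s(y_J)\|\le s/3+J\rho+\rho\le s/2$. So these $J$ steps form a phase. The second gives

$$\sum_{i=1}^J\|v_i-u_i\|^2\le s^2+J(4\rho s+4\rho^2)\le2s^2. \tag{2.20}$$

To achieve (2.19), apply Lemma 2.7 to $G(y)=F_s(y)+\sigma(y-y_{i-1})$. This operator is continuous and strongly monotone, so it has a zero. Start from the predicted point $y_{i-1}-F_s(y_{i-1})/\sigma$, and let $D_i$ be its distance from that zero.

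Since $D_i$ is unknown, try $D=2^lJ^{-3/2}$ for $l=0,1,\dots$, with $\xi=\rho/(\sigma D)$, until the test (2.19) is passed. A trial is abandoned if it exceeds the budget of Lemma 2.7 or meets an undefined operation. Success comes at the latest when $D\ge D_i$.

The accepted $y_i$ is within $\rho/\sigma$ of the zero. Thus $D_i\le(\|v_i-u_i\|+2\rho)/\sigma$, and (2.20) gives $\sum D_i^2\le C/J^2$. In particular, each step needs $O(\log(2J))$ trials, and the phase uses $\widetilde O(J)$ derivatives. By Hölder's inequality, the number of values is

$$\widetilde O\Big(J+\sum_{i=1}^J\Big(\frac{D_i+J^{-3/2}}\sigma\Big)^\alpha\Big)=\widetilde O\big(J+J(sJ^{5/2})^{-\alpha}\big).$$

Since $s\ge1/(4h)$ and $J^{5/2}\le h$, this proves (2.18). ∎

Putting $M=J(h/J^{5/2})^\alpha$ gives $h=J^{5/2-1/\alpha}M^{1/\alpha}$, as stated in the introduction.

## 3. BANACH SPACES AND LOWER BOUNDS

Without an inner product we can use a frozen derivative only through its error in norm.

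**Theorem 3.1.** *Let $\mathcal X$ be any real Banach space, $h\ge2$ and $1\le J\le\sqrt h$. Under (H1)–(H3), a point with $\|F(x)\|\le\varepsilon$ can be found with $\widetilde O(J)$ derivatives and $\widetilde O(h/J)$ values.*

**Proof.** Again it suffices to perform a phase at a level $s\in[1/(4h),40]$. Put $\delta=\max(1/J,\sqrt s)$ and $\nu=8\delta\ge s$. Keep a derivative $F'(a)$ with $\|x-a\|\le\delta$, and renew it at $x$ whenever this inequality fails.

With $\Phi$ as in Lemma 2.1(b) for $G=F$, iterate $y\leftarrow y-(F'(a)+\nu I)^{-1}\Phi(y)$ from $y=x$. By induction, the iterates stay within $2s/\nu\le\delta/4$ of $x$, and each iteration halves $\|\Phi\|$. So (2.2) is reached with $O(\log h)$ values.

The $\lceil2\nu/s\rceil=O(h/J)$ steps of the phase have total length $O(1)$. They therefore need $O(1+1/\delta)=O(J)$ derivatives. ∎

**Theorem 3.2.** *There is an absolute constant $c_0>0$ with the following property. Let $1\le J\le M$ be integers, and consider processes that use at most $J$ derivatives and $M$ values.*

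(a) *There is $d\le CM^2$ such that every such process on $(\mathbb R^d,\|\cdot\|_\infty)$ returns, for some $F$ satisfying (H1)–(H3), a point with*
$$\|F(x)\|\ge c_0\,\ell R^2/(JM).$$

(b) *There is $d\le CM$ such that every such process on Euclidean $\mathbb R^d$, even with adjoint products, returns, for some $F$ satisfying (H1)–(H3), a point with*
$$\|F(x)\|\ge c_0\,\ell R^2/(J^{1/2}M^2).$$

**Proof.** Put $m=\lceil M/J\rceil$, $n=2J+1$ and $N=20M$. Then $M+Jm<nm\le6M$. We take $x_0=0$, construct operators with $\ell\le C$, and rescale at the end.

Each operator depends on hidden directions numbered $0,\dots,nm$, and will have the following property.

**(Z)** If a query has zero components in all hidden directions beyond the $k$th, then a value or adjoint product is determined by the directions up to $k+1$. A derivative is determined by those up to $k+m$.

Fix direction $0$ at the start. Fix each later direction when it is first needed, so that all queries made so far, including the current one, have zero component in it. Fix the remaining directions in the same way after the output is announced. The size of $N$ permits these choices. By (Z), all answers are consistent with the final operator, and the output has zero component in direction $nm$.

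(a) For $b\ge0$ let $[y]_b=\max(-b,\min(y,b))$, and define

$$\psi(t,y)=\frac14\int_{-1}^1\int_{-1}^1[\,y+\xi\,]_{(t-2+\zeta)_+}\,d\xi\,d\zeta .$$

This function is $1$-Lipschitz in the maximum norm, and its gradient is Lipschitz. It vanishes if $t\le1$ or $y=0$. It equals $y$ if $|y|\le t-4$.

Define $T:\mathbb R^{nm+1}\to\mathbb R^{nm+1}$ by $T_0=8n$ and, for $0\le j<n$,

$$T_{jm+1}(y)=\psi(y_{jm},y_{jm}-4),\qquad T_{jm+i}(y)=\psi(y_{jm},y_{jm+i-1})\quad(2\le i\le m).$$

It is nonexpansive, with fixed point $y_k^*=8n-4\lceil k/m\rceil$.

Let $x$ consist of blocks $x^0,\dots,x^{nm}\in\mathbb R^N$. The $k$th hidden direction is a norm-one functional $\phi_k$ on the $k$th block, together with a unit vector $e_k$ such that $\phi_k(e_k)=1$. Put $y_k=\phi_k(x^k)$, and

$$F(x)^k=x^k-T_k(y)e_k .$$

As the identity minus a nonexpansive map, $F$ is accretive. It has $\ell\le C$ and a zero of norm $8n$. If $y_l=0$ for $l>k$, then $T_l(y)=0$ for $l>k+1$ and $T_l'(y)=0$ for $l>k+m$. This is (Z).

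Each $T_k$ depends only on earlier coordinates, so induction gives $|y_k-y_k^*|\le(k+1)\|F(x)\|$. At the output $y_{nm}=0$, whence $\|F(x)\|\ge4n/(nm+1)\ge2/m$. After rescaling, the residual is at least $\ell R^2/(Cmn^2)$. This proves (a).

(b) For $(t,u)\in\mathbb R\times\mathbb R^m$ put $r=(t^2+\|u\|^2)^{1/2}$, and define

$$\Psi=(r-t)^3+\|u\|^3,\qquad G(t,u)=\big(-\tfrac12\|u\|^2,\ tu\big)+\nabla\Psi(t,u).$$

Explicitly, $G=(G_1,\kappa u)$, where

$$G_1=-\tfrac12\|u\|^2-3(r-t)^3/r,\qquad\kappa=t+3(r-t)^2/r+3\|u\| .$$

Both terms of $\Psi$ are convex. Their third derivatives are bounded by an absolute constant, off the origin and off $\{u=0\}$ respectively, and their Hessians are continuous. So $G'$ is $C$-Lipschitz, and $G(0)=0$, $G'(0)=0$.

In a direction $(\tau,w)$, the first summand of $G$ contributes $t\|w\|^2$ to the quadratic form of $G'$. The Hessian of $r$ is at least $t^2\|w\|^2/r^3$ in that direction. For $t<0$, the Hessian of $\Psi$ is therefore at least

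$$(3t^2/r+3\|u\|)\|w\|^2\ge|t|\,\|w\|^2.$$

Hence $G$ is monotone.

The hidden directions are orthonormal vectors $e_0,\dots,e_{nm}\in\mathbb R^N$. Let $x=(x',x'',x''')\in(\mathbb R^N)^3$. A zero component in direction $k$ means that all three parts are orthogonal to $e_k$. For an adjoint product this is required of both the point and the vector. For $0\le j<n$ put

$$V_{j,0}=\langle x',e_{jm}\rangle,\qquad V_{j,i}=\sqrt m\,\langle x''',e_{jm+i}\rangle\ \ (0<i<m),\qquad V_{j,m}=\langle x'',e_{(j+1)m}\rangle,$$

$$L_jx=\Big(V_{j,0},\ \big((V_{j,i-1}-V_{j,i})/\sqrt m\big)_{i=1}^m\Big).$$

The maps $L_j$ have norm at most $3$ and depend on mutually orthogonal components of $x$. With a constant $A$ to be chosen, define

$$F(x)=m^{-2}\big(\tfrac12x'-x''-Ae_0,\ \tfrac12x'',\ 0\big)+\sum_{j=0}^{n-1}L_j^*G(L_jx).$$

The linear part has quadratic form $\|x'-x''\|^2/(2m^2)$. So $F$ is monotone, and $\ell\le C$.

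The second component of $G(t,u)$ is a multiple of $u$. Those of $G'(t,u)(\tau,w)$ and $G'(t,u)^*(\tau,w)$ lie in the span of $u$ and $w$. Together with $G(0)=0$ and $G'(0)=0$, this gives (Z).

We construct a zero of $F$ backwards, starting from $o_n=2n$. Given $o=o_{j+1}>0$, let $V_{j,i}=o+\beta(1-i/m)$. Then $L_jx=(t,u)$ has $t=o+\beta$ and $\|u\|=\beta/m$. The equations for the interior coordinates of group $j$ hold automatically. The two end equations read

$$\kappa\beta=o/2,\qquad o_j=o+\beta/2+m^2G_1,$$

where $o_j=V_{j-1,m}$ for $j\ge1$, and $o_0=A$. Since $\kappa\ge o$, the first equation has a solution $\beta\in[0,\frac12]$. Then $0\le-m^2G_1\le\frac72\beta^2$, so $|o_j-o|\le1$.

This defines $A\in[n,3n]$, independently of the hidden directions. Set $\langle x',e_{nm}\rangle=4n$, and let all remaining components be zero. The result is a zero of $F$ of norm at most $Cn^{3/2}$.

Finally, let $x$ be the output, so that $V_{n-1,m}=0$. Let $\bar x$ be the vector with all $V_{j,i}=1$, with $\langle\bar x'',e_0\rangle=2$, and with no other components. Then $\|\bar x\|^2\le3n+4$. Write $L_jx=(t_j,u_j)$, and note that $V_{j,0}-V_{j,m}\le m\|u_j\|$. We obtain

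$$\begin{aligned}\langle F(x),\bar x\rangle&=\sum_j\Big(G_1(L_jx)+\frac{V_{j,0}-V_{j,m}}{2m^2}\Big)-\frac A{m^2}\\&\le\sum_j\Big(\frac{\|u_j\|}{2m}-\frac{\|u_j\|^2}2\Big)-\frac n{m^2}\le-\frac{7n}{8m^2}.\end{aligned}$$

Thus $\|F(x)\|\ge\sqrt n/(Cm^2)$. After rescaling, the residual is at least $\ell R^2/(Cm^2n^{5/2})$. This proves (b). ∎

*Remark 3.3.* To relate these theorems to earlier work, let a value cost $1$ and a derivative cost $c\ge1$. In Theorem 2.8 take $J=\max(1,\lfloor h^{2/5}c^{-2/(5\alpha)}\rfloor)$. The total cost is then

$$\widetilde O\big(c+c^{5/9}h^{2/5}\big)\ \text{ in general},\qquad\widetilde O\big(c+c^{13/25}h^{2/5}\big)\ \text{ for saddle operators}. \tag{3.1}$$

By Theorem 3.2(b), a cost of order $c^{1/5}h^{2/5}$ is necessary for monotone operators in high dimension when $h\ge Cc^2$. Over all Banach spaces, Theorems 3.1 and 3.2(a) show that the optimal cost is $\sqrt{ch}$, up to logarithms, when $h\ge Cc$.

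**Case 1.** *Semilocal results for (NCTM).* The results of [2], [8] need no monotonicity. They do need a Kantorovich-type condition, which the hybrid method of those papers secures by preliminary Newton steps.

Suppose that $F$ satisfies (H1) and is $\sigma$-strongly monotone on a Hilbert space, and let $h_0=\ell\|F(x_0)\|/\sigma^2$ be arbitrarily large. Apply Theorem 2.8 repeatedly, with $R=\|F(x)\|/\sigma$ and $\varepsilon=\|F(x)\|/2$. This reaches the condition $\ell\|F(x)\|/\sigma^2<0.32666$, under which those results apply, at cost $\widetilde O(c+c^{5/9}h_0^{2/5})$.

**Case 2.** *A new derivative at every step.* The Newton proximal extragradient method [11] needs $\widetilde O(\varepsilon^{-2/3})$ steps to reach a gap $\varepsilon$. The optimal exponent $2/5$ was obtained in [9], [17], [19]. We claim no novelty for this exponent or for the outer loop of Theorem 2.8 that produces it. In our accounting these methods cost $\widetilde O(c\,h^{2/5})$.

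**Case 3.** *Frozen derivatives for monotone equations.* Following [7], Chen, Liu and Zhang [5] obtained the cost $\widetilde O(c+c^{2/3}\varepsilon^{-2/3})$ for the gap of a saddle point problem. A small residual implies a small gap on bounded sets, so (3.1) improves both exponents.

That analysis bounds the error of the frozen derivative in norm. Such a bound corresponds to $\alpha=1$ in Lemma 2.7, and gives $c^{3/5}h^{2/5}$ even with the optimal outer loop. Both costs in (3.1) are smaller. By Theorem 3.2(a), no exponent $\alpha<1$ in Lemma 2.7 can be valid in every Banach space.

**Case 4.** *Potential operators.* For convex minimization, the bound of [6] was improved by Zhang, Chen, Liu and Zhang [18] to the nearly optimal cost $\widetilde O(c+c^{1/7}\varepsilon^{-2/7})$, where $\varepsilon$ is the error in the function value. This is the closest antecedent of Theorem 2.8, and it is stronger on its own class. There $F'$ is symmetric. Lemmas 2.2–2.4 deal with an unknown skew part that varies from point to point.

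**Case 5.** *Tools taken from elsewhere.* Inequality (2.15) is a form of the transportation formula of [4]. The projective parameter in Lemma 2.2 is related to the homogenization of monotone maps in [1]. Summing an inverse series after a conformal change of variable is classical [15], as is the use of divided differences for derivative–vector products [10]. The adversary argument in Theorem 3.2 follows [14], [12], [3].

## CONCLUSION

We studied how many derivatives a deterministic multipoint process can save on everywhere defined accretive equations with a Lipschitz derivative. Over all Banach spaces the answer is complete up to logarithms: the product $JM$ must be of order $\ell R^2/\varepsilon$.

In Hilbert space, polylogarithmically many derivatives already improve the rate $1/M$ to $M^{-10/9}$, and to $M^{-6/5}$ for saddle operators, up to logarithms. The gain comes from auxiliary points on the ray between the frozen derivative and the current iterate.

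We have not determined the optimal exponent of $M$ for monotone operators. With polylogarithmically many derivatives it lies between $10/9$ and $2$. The constants in (RMM) are large and exact arithmetic is assumed, so the results concern complexity and make no claim about practical speed.
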